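\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agg}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Membership in the 2-Aggregation Closure is coNEXP-Complete for Packing and Covering Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that the $k$-aggregation closure of a packing or covering integer program is a polyhedron. We show that this polyhedron can be far more complex than the integer hull that it relaxes. Deciding whether it contains a given rational point is coNEXP-complete for covering programs and every fixed $k\geq 1$, and for packing programs and every fixed $k\geq 2$. In the same cases, a program of size polynomial in $\ell$ can have a closure with a facet whose coefficients need about $2^\ell$ bits. In the remaining case, packing with $k=1$, we show that membership is in $\Pi_2^p$.
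\end{abstract}

\section{Introduction}

Let $A\in\Z_+^{m\times n}$, and let $b\in\Z^m$ be positive. The linear relaxation of a \emph{packing} integer program (IP) is
\[
Q=\{x\in\R^n_+ : Ax\leq b\}.
\]
A matrix of multipliers $\Lambda\in\R_+^{m\times k}$ produces $k$ \emph{aggregations} of the rows, whose nonnegative integer solutions form the set
\[
X^\Lambda=\{x\in\Z^n_+ : \Lambda^TAx\leq\Lambda^Tb\}.
\]
For a \emph{covering} IP, the inequalities are reversed in both definitions. An inequality valid for some $X^\Lambda$ is a \emph{$k$-aggregation cut}, and the \emph{$k$-aggregation closure} is
\[
\agg_k(Q)=\bigcap_{\Lambda\in\R_+^{m\times k}}\conv(X^\Lambda).
\]
The set $\agg_1(Q)$ is simply called the aggregation closure.

These closures are due to Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{Bodur}, who asked whether $\agg_1(Q)$ is a polyhedron. Pashkovich, Poirrier and Pulyassary~\cite{PPP} showed that finitely many $k$-aggregation cuts describe $\agg_k(Q)$, for every $k$ and for both types of program. The packing case was settled independently by Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ}, and Zhu~\cite{Zhu} extended the covering case to non-polyhedral sets. All three proofs rest on Dickson's lemma or related well-quasi-orders, and none bounds the size of the description.

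One may hope for an efficient version of these results. The integer hull has facets of polynomial encoding length~\cite{Schrijver}. For the Chv\'atal-Gomory closure~\cite{Eisenbrand} and the split closure~\cite{CL}, deciding whether a point violates a cut is NP-complete, so a violated cut always has a short certificate. Optimization over the Chv\'atal-Gomory closure remains NP-hard for packing polytopes~\cite{EFRW}. Aggregation closures inherit the hardness of the knapsack problem, but we know of no published result that determines their complexity.

We show that no efficient version exists. The \emph{membership problem} asks, given $A$, $b$ and a rational point $x^\star$ in binary, whether $x^\star\in\agg_k(Q)$. Here $k$ is fixed, while $m$ and $n$ are part of the input. We obtain the following picture.
\begin{center}
\begin{tabular}{l|ll}
 & $k=1$ & $k\geq 2$\\ \hline
packing & in $\Pi_2^p$ (Theorem~\ref{thm:one}) & coNEXP-complete (Theorem~\ref{thm:packing})\\
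covering & coNEXP-complete (Theorem~\ref{thm:covering}) & coNEXP-complete (Theorem~\ref{thm:covering})
\end{tabular}
\end{center}
Since $\mathrm{NP}\neq\mathrm{NEXP}$, the three completeness results give unconditional lower bounds. There is no polynomial-time membership test, and no system of polynomial-size, efficiently checkable certificates for the existence of a violated cut. We also obtain explicit facets with doubly exponential coefficients (Corollaries~\ref{cor:packing} and~\ref{cor:covering}). The case of packing with $k=1$ is not coNEXP-hard unless $\mathrm{NEXP}=\Sigma_2^p$.

Our reduction starts from a succinct variant of the Frobenius problem. The ordinary problem is $\Sigma_2^p$-complete~\cite{Matsubara,Rothvoss}, and we use the customary encoding of equations as digits, as in~\cite{Matsubara}. Defining huge numbers by repeated squaring is a classical device~\cite{FR}. Short formulas that force doubly exponential ratios also appear in recent work on Presburger arithmetic with divisibility~\cite{BCP}. Replacing a real vector by an integer vector with the same sign pattern is standard as well; see~\cite{FT}. The new step is to force multiplications using only the validity of a single cut.

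\section{Our Technique}

A proof that $x^\star\notin\agg_k(Q)$ consists of some aggregations and a cut. Think of the coefficients of an aggregation as sizes, and of those of the cut as values. Validity then says that whatever fits into a knapsack has small value. If $N$ copies of an item fit, the value of the item is bounded from above. If $N$ copies are too valuable, its size is bounded from below. In Section~\ref{sect:systems} we use these two inferences to copy a ratio $N$ from one pair of unknowns to another. Chaining two copies gives the ratio $N^2$. After polynomially many rounds, the unknowns describe a Frobenius instance with exponentially long numbers.

This requires that sizes and values obey different linear relations. The relations among the coefficients of an aggregation are built into the rows of $A$. Those among the coefficients of the cut are imposed by placing $x^\star$ close to the barycenter of some feasible integer points, at all of which a violated cut must be nearly tight. Sections~\ref{sect:packing} and~\ref{sect:covering} carry this out. The matching upper bounds come from a rescaling of the multipliers, which takes the place of Dickson's lemma.

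\section{Knapsack Systems}
\label{sect:systems}

Write $N_t:=2^{2^t}$, so that $N_0=2$ and $N_{t+1}=N_t^2$. A \emph{sparse number} is a sum of powers of two, given by the list of its exponents in binary, with repetitions allowed. An instance of \textsc{Sparse Gap} consists of an integer $\ell\geq1$ in unary and positive sparse numbers $D_0,D_1,\ldots,D_n$. The numbers $D_1,\ldots,D_n$ are distinct, and each is less than twice any other. An integer is \emph{representable} if it is a nonnegative integer combination of $D_1,\ldots,D_n$. The question is whether $D_0+Y$ fails to be representable for some $Y\in\{1,\ldots,N_\ell\}$.

\begin{lemma}\label{lem:gap}
\textsc{Sparse Gap} is NEXP-hard.
\end{lemma}
\begin{proof}
We reduce from oracle-3-satisfiability, which is NEXP-complete~\cite{BFL}. Its input is a Boolean formula whose variables include three addresses $v^1,v^2,v^3\in\{0,1\}^\ell$ and three answer bits. The question is whether some oracle $O:\{0,1\}^\ell\to\{0,1\}$ makes the formula true under every assignment whose answer bits are $O(v^1),O(v^2),O(v^3)$. We identify oracles with integers $z\in\{0,\ldots,N_\ell-1\}$, where $O(v)$ is the binary digit of $z$ in position $\sum_{t<\ell}2^tv_t$.

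We write a system in nonnegative integer variables that is solvable exactly when the oracle $Y-1$ fails. It begins with $z+o=Y$ and $o=1$. Each Boolean variable $u$ has a complement $\bar u$ with $u+\bar u=1$. We express the formula by NAND gates, and describe a gate $u$ with inputs $u_1,u_2$ by $u_1+u_2+2u-u'=2$, where $u$ and $u'$ are Boolean. The output gate is set to $0$. For each of the three addresses $v$ we put $z_\ell=z$ and, with new variables for $t=\ell-1,\ldots,0$, require
\begin{gather*}
N_th_t+l_t-z_{t+1}=0,\qquad l_t+o\leq N_t,\\
N_t\bar v_t\pm(z_t-h_t)\geq0,\qquad N_tv_t\pm(z_t-l_t)\geq0.
\end{gather*}
Given $z_{t+1}<N_{t+1}$, these constraints say that $z_t$ is the upper half of the binary expansion of $z_{t+1}$ if $v_t=1$, and the lower half if $v_t=0$. Hence $z_0=O(v)$, and we equate $z_0$ with the corresponding answer bit.

Add slack variables and one dummy variable with a zero column. We obtain a system $Mx=f+Ye_1$ with $R$ rows and $n$ columns. All numbers $M_{ij}+1$ and $f_i$ are sparse, nonnegative and at most $N_\ell$, and $f_1=0$. In a solution, every variable except the dummy is at most $N_\ell$. Let $Z:=2^nN_\ell$, $B:=4ZN_\ell$ and
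\[
D_j:=B^R+\sum_{i=1}^RB^{i-1}(M_{ij}+1),\qquad D_0:=B^RZ+\sum_{i=1}^RB^{i-1}(f_i+Z).
\]
A solution, with the dummy chosen so that $\sum_jx_j=Z$, represents $D_0+Y$. Conversely, suppose that $\sum_jD_jx_j=D_0+Y$. As $D_0+Y<B^R(Z+1)$, we have $\sum_jx_j\leq Z$. Thus no carries occur in base $B$, and comparing digits gives $\sum_jx_j=Z$ and $Mx=f+Ye_1$. Finally, $B^R\leq D_j<2B^R$ for $j\geq 1$, and we make these numbers distinct by deleting repeated columns.
\end{proof}

By a \emph{form} we mean a nonzero linear function with nonnegative integer coefficients. A \emph{knapsack system} has finite sets $J$ of \emph{items} and $W$ of \emph{knapsacks}. Each item $j$ has a \emph{size} $a_j$ and a \emph{value} $p_j$. Each knapsack $w$ has a \emph{capacity} $c_w$ and a \emph{budget} $r_w$. All of these are forms on $\R^d$, and the system includes one further form $\gamma$. For a \emph{bundle} $x\in\Z_+^J$ we write $a(q)x=\sum_ja_j(q)x_j$ and $p(\mu)x=\sum_jp_j(\mu)x_j$. We are interested in the implications
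\begin{align}
a(q)x\leq c_w(q)\quad&\Longrightarrow\quad p(\mu)x<r_w(\mu),\label{eq:knap}\\
a(q)x\leq a_j(q)\text{ and }x\neq e_j\quad&\Longrightarrow\quad p(\mu)x<p_j(\mu).\label{eq:item}
\end{align}

\begin{definition}
A \emph{strong solution} is a pair of positive vectors $q,\mu\in\R^d$ satisfying \eqref{eq:knap} and \eqref{eq:item} for all $w$, $j$ and $x$. A \emph{$k$-solution} is a list of $k$ pairs $(q^i,\mu^i)\in\R^d_+\times\R^d_+$ in which the $i$-th pair satisfies \eqref{eq:knap} for all $w$ and all bundles $x$ such that $a(q^{i'})x\leq\gamma(q^{i'})$ for every $i'\neq i$.
\end{definition}

We now build a knapsack system from an instance of \textsc{Sparse Gap}. Let $E$ be the smallest set that contains $2^\ell$ and all exponents of $D_0,\ldots,D_n$, and is closed under deleting the leading binary digit. Write each nonzero $e\in E$ as $e=2^{t(e)}+e'$ with $0\leq e'<2^{t(e)}$, and let $T:=\max_e t(e)$.

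We use the following \emph{quantities}, arranged in levels:
\begin{itemize}
\item level $0$ contains $f_0,g_0$;
\item level $t$ contains $f_t,F'_t,F_t,g_t,G'_t,G_t$, for $t=1,\ldots,T$;
\item level $T+1$ contains $z,y,y'$, and $U_e,L_e$ for $e\in E\setminus\{0\}$.
\end{itemize}
Each quantity has its own coordinate of $\R^d$. A quantity of level $t$ is the form equal to that coordinate plus $S_t$, where $S_t$ is the sum of all quantities of \emph{deeper} levels $t'>t$. Thus the quantities form a basis of the linear functions on $\R^d$, and those of level $T+1$ are coordinates. We also set $F_0:=2f_0$, $G_0:=2g_0$ and $U_0:=L_0:=z$.

For $t=0,\ldots,T$, the \emph{comparisons} of level $t$ are the following pairs $(\Phi,\phi)$:
\begin{itemize}
\item $(F'_{t+1},f_{t+1})$, $(F_{t+1},F'_{t+1})$, $(G'_{t+1},g_{t+1})$ and $(G_{t+1},G'_{t+1})$, if $t<T$;
\item $(L_e,L_{e'})$ and $(-U_e,-U_{e'})$, for each $e$ with $t(e)=t$;
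\item $(y+y',z)$, if $t=\ell$.
\end{itemize}
Every comparison has a \emph{size test} and a \emph{value test}. We number the tests within each level by $s=1,2,\ldots$, and let $\bar s$ be the largest number used. Test $s$ of level $t$ consists of one item and one knapsack, defined as follows with the subscript $t$ omitted.
\begin{center}
\begin{tabular}{l|llll}
 & size & capacity & value & budget\\ \hline
size test & $f+s^2g-\phi$ & $F+s^2G-\Phi$ & $f+sg$ & $F+sG$\\
value test & $f+s^2g$ & $F+s^2G$ & $f+sg-\phi$ & $F+sG-\Phi$
\end{tabular}
\end{center}
These are forms, because $\pm\Phi$ and $\pm\phi$ are bounded coefficientwise by $S_t$.

Level $T+1$ has items $j=1,\ldots,n$, where $a_j=p_j$ is the sum of the $U_e$ over the exponent list of $D_j$. Let $L$ be the sum of the $L_e$ over the exponent list of $D_0$. Level $T+1$ also has two knapsacks, with
\[
c_1:=L+z+y,\qquad r_1:=L+y,\qquad c_2:=r_2:=L+z+y'.
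\]
Finally, let $\gamma:=L+y+y'+\sum_{t=0}^T(2F_t+\bar s^2G_t)$. The numbers $N_t$ do not occur in the system, and the construction takes polynomial time.

\begin{lemma}\label{lem:sound}
If the system has a $k$-solution for some $k\geq1$, then the \textsc{Sparse Gap} instance is a yes-instance. Moreover, each vector $q^i$ and $\mu^i$ of a $k$-solution has an entry that exceeds $N_\ell$ times another of its entries.
\end{lemma}
\begin{proof}
We show by induction on $t$ that every pair $(q,\mu)$ of the $k$-solution satisfies
\begin{equation}\label{eq:base}
F_t(q)\geq N_tf_t(q),\quad G_t(q)\geq N_tg_t(q),\quad F_t(\mu)\leq N_tf_t(\mu),\quad G_t(\mu)\leq N_tg_t(\mu),
\end{equation}
and, for every comparison of level $t$,
\begin{equation}\label{eq:comp}
\Phi(q)>N_t\phi(q),\qquad\Phi(\mu)<N_t\phi(\mu).
\end{equation}
For $t=0$, \eqref{eq:base} holds by definition. For $t>0$ it follows from \eqref{eq:comp} at level $t-1$. So assume \eqref{eq:base} for all $k$ pairs, omit the subscript $t$, and let $x$ consist of $N$ copies of the item of test $s$. For every pair we have $a(q)x\leq N(2f+s^2g)(q)\leq\gamma(q)$. Hence every pair satisfies \eqref{eq:knap} for $x$ and the knapsack of test $s$.

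In a size test, the value of $x$ reaches the budget by \eqref{eq:base}. So $x$ does not fit, which means that
\[
(\Phi-N\phi)(q)>(F-Nf)(q)+s^2(G-Ng)(q)\geq0.
\]
In a value test, $x$ fits by \eqref{eq:base}. So its value is below the budget, which means that
\[
(\Phi-N\phi)(\mu)<(F-Nf)(\mu)+s(G-Ng)(\mu)\leq0.
\]
This proves \eqref{eq:comp}. For every nonzero $e\in E$ we deduce
\[
U_e(q)<2^ez(q)<L_e(q),\qquad L_e(\mu)<2^ez(\mu)<U_e(\mu).
\]
Taking $e=2^\ell$ gives the second assertion, and also $z(q)>0$.

Suppose that $D_0+Y$ is representable for all $Y\in\{1,\ldots,N_\ell\}$. For every pair, a representing bundle has size at most $(L+Yz)(q)\leq\gamma(q)$ and value at least $(D_0+Y)z(\mu)$. Fix one pair, and let
\[
Y_1:=\min\{N_\ell,\lfloor y(q)/z(q)\rfloor+1\},\qquad Y_2:=N_\ell+1-Y_1.
\]
Then $(Y_1-1)z(q)\leq y(q)$. Also $(Y_2-1)z(q)\leq y'(q)$, because $(y+y')(q)>N_\ell z(q)$. So the bundles representing $D_0+Y_1$ and $D_0+Y_2$ fit the first and second knapsack of level $T+1$, respectively. Adding the two conclusions of \eqref{eq:knap}, we get
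\[
(2D_0+N_\ell+1)z(\mu)<(2L+z+y+y')(\mu)<(2D_0+N_\ell+1)z(\mu),
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:complete}
If the \textsc{Sparse Gap} instance is a yes-instance, then the system has a strong solution.
\end{lemma}
\begin{proof}
Let $Y\in\{1,\ldots,N_\ell\}$ be such that $D_0+Y$ is not representable. We first choose $q$ and $\mu$ so that $\Phi=N_t\phi$ for all comparisons, and then perturb them. We specify both vectors through the values of the quantities.

At both $q$ and $\mu$, set $z=1$, $U_e=L_e=2^e$, $y=Y-\frac12$ and $y'=N_\ell-Y+\frac12$. Items of levels $t\leq T$ will be too large for the capacities and item sizes of level $T+1$. A bundle fitting the first knapsack of level $T+1$ then has integer value at most $D_0+Y$. The value is therefore at most $D_0+Y-1<r_1$. For the second knapsack, \eqref{eq:knap} holds because $c_2=r_2$ is not an integer. The items of level $T+1$ satisfy \eqref{eq:item}, since $e_j$ is the only representation of $D_j$.

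For $t=T,\ldots,0$ we choose $g_t(q)$, $f_t(q)$, $g_t(\mu)$, $f_t(\mu)$ in this order. For $t\geq 1$ we set $F'_t=N_{t-1}f_t$ and $F_t=N_tf_t$ at both vectors, and likewise for $G'_t$ and $G_t$. Omitting the subscript $t$, we require the following.
\begin{enumerate}[(i)]
\item $g(q)>8\bar sS(q)$.
\item $f(q)>S(q)$ is so large that each item of level $t$ exceeds all deeper capacities and sizes, and that for $\nu\in\{1,N\}$ any $\nu+1$ items of level $t$ have larger total size than any $\nu$ of them, repetitions allowed.
\item $g(\mu)>16\bar sS(\mu)$ is so large that each $\kappa_s:=g(\mu)/(2sg(q))$ exceeds $p_j(\mu)/a_j(q)$ for all deeper items $j$.
\item $f(\mu)>S(\mu)$ is so large that the item of each test $s$ has $p_s(\mu)>\kappa_sa_s(q)$.
\end{enumerate}
All coordinates of $q$ and $\mu$ are then positive. We claim that for each test $s$ of level $t$ and $\nu\in\{1,N\}$,
\begin{equation}\label{eq:isolate}
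a(q)x\leq\nu a_s(q)\text{ and }x\neq\nu e_s\quad\Longrightarrow\quad p(\mu)x<\nu p_s(\mu).
\end{equation}
Call $p_j(\mu)-\kappa_sa_j(q)$ the reduced value of item $j$. For the item of a test $s'$ of level $t$, it equals
\[
f(\mu)-\kappa_sf(q)+g(\mu)\Big(\frac s2-\frac{(s'-s)^2}{2s}\Big)
\]
up to an error of at most $S(\mu)+\kappa_sS(q)<g(\mu)/(8\bar s)$. Thus item $s$ is the unique item of level $t$ with the largest reduced value. That value is positive by (iv), whereas deeper items have negative reduced value by (iii). By (ii), a bundle $x$ as in \eqref{eq:isolate} has no item of a level $t'<t$ and at most $\nu$ items of level $t$. So its reduced value is strictly less than that of $\nu e_s$. Adding $\kappa_sa(q)x\leq\kappa_s\nu a_s(q)$ proves \eqref{eq:isolate}.

The knapsack of test $s$ has capacity $Na_s(q)$ and budget $Np_s(\mu)$. Hence \eqref{eq:knap} and \eqref{eq:item} hold, except for the bundle $Ne_s$ in the knapsack of test $s$.

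In a suitable order of the comparisons, each $\Phi$ involves a quantity that occurs neither in its own $\phi$ nor in an earlier comparison. So for any $\delta_0,\ldots,\delta_T$ there is $\Delta\in\R^d$ with $(\Phi-N_t\phi)(\Delta)=\delta_t$ for all comparisons of level $t$. Then $F_t-N_tf_t$ and $G_t-N_tg_t$ take at $\Delta$ the value $\eta_t:=(1+N_{t-1})\delta_{t-1}$, where $\eta_0:=0$. Choose $\delta_t>(1+\bar s^2)\eta_t$ recursively, and pass to $q+\varepsilon\Delta$ and $\mu-\varepsilon\Delta$ with $\varepsilon>0$.

In a size test, $Ne_s$ now exceeds the capacity by $\varepsilon(\delta_t-(1+s^2)\eta_t)>0$. In a value test, it is below the budget by $\varepsilon(\delta_t-(1+s)\eta_t)>0$. Each capacity and each item size admits finitely many fitting bundles and finitely many minimal non-fitting ones. So for small $\varepsilon$, positivity and all other cases of \eqref{eq:knap} and \eqref{eq:item} are preserved.
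\end{proof}

\section{Packing Integer Programs}
\label{sect:packing}

In this section $Q=\{x\in\R^n_+:Ax\leq b\}$. Each $X^\Lambda$ is the product of a finite set and some copies of $\Z_+$, so $\conv(X^\Lambda)$ is a polyhedron. A point outside $\agg_k(Q)$ therefore violates a $k$-aggregation cut. The main result of the section is the following.

\begin{theorem}\label{thm:packing}
For every fixed $k\geq2$, membership in the $k$-aggregation closure of a packing integer program is coNEXP-complete.
\end{theorem}

Our programs have a vector $u$ of ordinary variables, and a \emph{switch} variable $\sigma_s$ for each $s$ in a finite set of \emph{slices}. We identify variables with unit vectors, and call nonnegative integer vectors $u$ bundles. A program is specified by a vector $\alpha(\xi)\geq0$ of \emph{weights} for the ordinary variables and by \emph{bounds} $\tau_s(\xi)$. These are linear functions, with integer coefficients, of a parameter vector $\xi\geq0$. The rows are
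\begin{equation}\label{eq:rows}
\sum_s\sigma_s\leq1,\qquad\alpha(\xi)^Tu+\sum_s(\beta-\tau_s(\xi))\sigma_s\leq\beta\quad\text{for each unit vector }\xi,
\end{equation}
where the positive integer $\beta$ is at least every weight and bound that occurs in them. At a point $(u,e_s)$, an aggregation reads $\alpha(\xi)^Tu\leq\tau_s(\xi)$, where $\xi$ lists the multipliers of all rows but the first. If this holds, we say that $u$ \emph{fits} slice $s$ in that aggregation.

Fix $k\geq2$ and a knapsack system. We add a coordinate $0$, which the given forms ignore, and an item $j_0$ of size $a_{j_0}(q):=q_0$. For $\nu\in\R^{d+1}$ put $\tilde\nu:=(\nu_1+\nu_0,\ldots,\nu_d+\nu_0)$. Let $H$ be the disjoint union of the coordinates, the items and the knapsacks. For $h\in H$ define $\psi_h$ and $c_h$ as follows.
\begin{center}
\begin{tabular}{l|cccc}
$h$ & coordinate $\iota$ & $j_0$ & $j\in J$ & $w\in W$\\ \hline
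$\psi_h(\nu)$ & $\nu_\iota$ & $\nu_0$ & $p_j(\tilde\nu)+\nu_0$ & $r_w(\tilde\nu)-\nu_0$\\
$c_h(q)$ & $0$ & $q_0$ & $a_j(q)$ & $c_w(q)$
\end{tabular}
\end{center}
Each $\psi_h$ is a form, and we denote its coefficients by $\psi_{h\iota}$. Let $K$ be twice the largest coefficient of $\gamma$, $2q_0$ and the $c_h$.

The ordinary variables are the items, together with two \emph{tokens} $h_i^-,h_i^+$ for each $h\in H$ and $i=1,\ldots,k$. The parameters are $q^i,\nu^i\in\R_+^{d+1}$ and $\omega^i\in\R_+^H$ for $i=1,\ldots,k$. We abbreviate
\[
q:=\sum_iq^i,\qquad\bar\nu^i:=\nu^i+K\|q-q^i\|_1\mathbf 1.
\]
Item $j$ has weight $a_j(q)$, token $h_i^-$ has weight $\omega^i_h$, and token $h_i^+$ has weight $\omega^i_h+\psi_h(\bar\nu^i)$. For each pair $(h,i)$ there are two slices, each with some \emph{marked} bundles.
\begin{itemize}
\item The bound of the \emph{knapsack slice} is the weight of $h_i^+$ plus $c_h(q^i)$. The bundle $h_i^+$ is marked, and so is $h_i^-+h$ if $h$ is an item.
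\item In the \emph{link slice}, the marked bundles are $h_i^++\sum_\iota\psi_{h\iota}\iota_i^-$ and $h_i^-+\sum_\iota\psi_{h\iota}\iota_i^+$. They have the same weight, and this weight is the bound.
\end{itemize}
The room left by $h_i^-$ in its knapsack slice is
\begin{equation}\label{eq:room}
\psi_h(\bar\nu^i)+c_h(q^i)\geq K\|q-q^i\|_1+c_h(q^i)\geq c_h(q).
\end{equation}
So marked bundles fit their slices in every aggregation. Let $P$ be the set of points $(u,e_s)$ with $u$ marked in $s$, and define
\[
x^\star:=\frac1{|P|}\Big(\sum_{v\in P}v+\frac1{10}\,j_0\Big).
\]
The program and $x^\star$ are computable in polynomial time.

\begin{lemma}\label{lem:packyes}
If the knapsack system has a strong solution, then $x^\star\notin\agg_k(Q)$.
\end{lemma}
\begin{proof}
Let $(q^*,\mu^*)$ be a strong solution. Extend $q^*$ by a coordinate $q^*_0>0$ smaller than all sizes $a_j(q^*)$, $j\in J$. Choose $\nu^*>0$ with $\tilde\nu^*=\mu^*$, and give each item the price $\pi(j):=\psi_j(\nu^*)$. If $\nu_0^*$ is small enough, then for all $h\in H$ and all bundles $x$ of items,
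\begin{equation}\label{eq:price}
a(q^*)x\leq c_h(q^*)\quad\Longrightarrow\quad\pi(x)\leq\psi_h(\nu^*).
\end{equation}
This is immediate for coordinates and for $j_0$. For other $h$, finitely many bundles satisfy the premise. Unless $x$ is the single item $h$, the conclusion holds strictly at $\nu^*_0=0$ by \eqref{eq:knap} or \eqref{eq:item}.

Take $\Theta>\max_h\psi_h(\nu^*)$, and let the $\omega^*_h$ be the numbers $|H|\Theta,(|H|+1)\Theta,\ldots,(2|H|-1)\Theta$ in any order. Put $\pi(h_i^-):=\omega^*_h$ and $\pi(h_i^+):=\omega^*_h+\psi_h(\nu^*)$. Any two tokens cost more than any single one, so
\begin{equation}\label{eq:between}
\text{no bundle of tokens has a price strictly between }\omega^*_h\text{ and }\omega^*_h+\psi_h(\nu^*).
\end{equation}
The marked bundles of a slice $s$ have a common price $\rho_s$.

Let $M$ be large. In the $i$-th aggregation take $q^i=q^*$, $\nu^i=0$ and $\omega^i=0$. For $i'\neq i$ take $q^{i'}=0$ and $\omega^{i'}=M\omega^*$, and choose $\nu^{i'}\geq0$ so that $\bar\nu^{i'}=M\nu^*$. Give the first row of \eqref{eq:rows} a multiplier large enough to exclude all integer points with $\sum_s\sigma_s\geq2$. This defines $\Lambda$.

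Suppose that $u$ fits a slice $s$ of the pair $(h,i)$ in all $k$ aggregations. Write $u=x+z$, where $x$ consists of items and $z$ of tokens. In the $i$-th aggregation, the bound is $c_h(q^*)$ for the knapsack slice and $0$ for the link slice. As $M$ is large, $z$ has only tokens with subscript $i$. Any other aggregation, and there is one since $k\geq2$, now gives
\[
M\pi(z)+a(q^*)x\leq M\rho_s.
\]
If $x=0$, then $\pi(u)\leq\rho_s$. Otherwise $s$ is the knapsack slice, $a(q^*)x\leq c_h(q^*)$ and $\pi(z)<\rho_s$. Then $\pi(z)\leq\omega^*_h$ by \eqref{eq:between}, and \eqref{eq:price} again yields $\pi(u)\leq\rho_s$.

The switches of $x^\star$ sum to one. So a convex combination of points of $X^\Lambda$ equal to $x^\star$ could only use points $(u,e_s)$. All of these satisfy $\pi(u)\leq\sum_s\rho_s\sigma_s$. But this inequality is tight on $P$ and $\pi(j_0)>0$, so $x^\star$ violates it.
\end{proof}

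\begin{lemma}\label{lem:packno}
If $x^\star$ violates a $k$-aggregation cut $\pi^Tx\leq\pi_0$, then the knapsack system has a $k$-solution. Each entry of its vectors $\mu^i$ is positive, and is a signed sum of four coefficients of $\pi$.
\end{lemma}
\begin{proof}
Let the cut be valid for $X^\Lambda$. Write $\pi(u)$ for its left-hand side at $(u,0)$, and put $\varepsilon:=\pi(j_0)/10$. The slacks of the cut at the points of $P$ are nonnegative and sum to less than $\varepsilon$. Hence $\varepsilon>0$, and
\begin{equation}\label{eq:tight}
\pi(u')\leq\pi(u)+\varepsilon\quad\text{if $u$ is marked in $s$ and $u'$ fits $s$ in all $k$ aggregations.}
\end{equation}
Let $\delta^i_h:=\pi(h_i^+)-\pi(h_i^-)$, and let $\theta^i\in\R^{d+1}$ list these numbers for the coordinates. Applying \eqref{eq:tight} to marked bundles and to $h_i^-$, we obtain, for all $h\in H$ and all items $j$,
\[
|\delta^i_h-\psi_h(\theta^i)|\leq\varepsilon,\qquad|\pi(j)-\delta^i_j|\leq\varepsilon,\qquad\delta^i_h\geq-\varepsilon.
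\]
For $j=j_0$ this gives $\theta^i_0\geq8\varepsilon$. So $\mu^i:=\tilde\theta^i$ is positive, and $\pi(j)\geq p_j(\mu^i)$ for all $j\in J$.

Call an aggregation \emph{$i$-active} if its parameters satisfy $\|q^i\|_1>\|q\|_1/2$. If it is not $i$-active, the room in \eqref{eq:room} is at least $K\|q\|_1/2$, which is at least both $\gamma(q)$ and $2q_0$. If none of the $k$ aggregations were $i$-active, then $(j_0)_i^-+2j_0$ would fit the knapsack slice of $(j_0,i)$ in all of them. By \eqref{eq:tight} we would have $\pi(j_0)\leq\varepsilon$, which is false. An aggregation is active for at most one index, so we may number the aggregations so that only the $i$-th is $i$-active. Let $q^{(i)}$ be its vector $q$, without coordinate $0$.

Let $x\in\Z^J_+$ satisfy $a(q^{(i)})x\leq c_w(q^{(i)})$, and $a(q^{(i')})x\leq\gamma(q^{(i')})$ for all $i'\neq i$. Then $w_i^-+x$ fits the knapsack slice of $(w,i)$ in all aggregations. Therefore
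\[
p(\mu^i)x\leq\pi(x)\leq\delta^i_w+\varepsilon\leq r_w(\mu^i)-\theta_0^i+2\varepsilon<r_w(\mu^i),
\]
and the pairs $(q^{(i)},\mu^i)$ form a $k$-solution.
\end{proof}

For the upper bound we need to control the multipliers. The first step is standard.

\begin{lemma}\label{lem:signs}
Let $\lambda\in\R^m_+$, and let $V\subseteq\Z^m$ have entries of absolute value at most $U\geq1$. Then $\lambda$ is a positive combination of at most $m$ vectors $\rho\in\Z^m_+$ with entries at most $(mU)^m$, such that for each $v\in V$ the number $\rho^Tv$ is zero or has the sign of $\lambda^Tv$. The sum of these vectors has the same support as $\lambda$, and the same sign as $\lambda$ on every $v\in V$.
\end{lemma}
\begin{proof}
The sign conditions and $\rho\geq0$ define a pointed cone containing $\lambda$. Apply Carath\'eodory's theorem to its extreme rays, and bound them by Cramer's rule. The last statement holds because no cancellation can occur.
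\end{proof}

\begin{lemma}\label{lem:scale}
Let $b\in\Z^m_+$ have entries at most the integer $B\geq1$, and write $Y(\lambda):=\{y\in\Z^m_+:\lambda^Ty\leq\lambda^Tb\}$. For every $\lambda\in\R^m_+$ there is $\lambda'\in\Z^m_+$ with the same support, of encoding length $(2m)^{O(m)}\log(2B)$, such that $Y(\lambda')\subseteq Y(\lambda)$.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. We maintain an index set $I$ and an integer $N$ such that $\lambda_i\geq\|\lambda\|_1/N$ for all $i\in I$, starting from $I=\emptyset$ and $N=1$.

Put $U:=BN+1$. For $y\in\Z^m_+$, define $\hat y\leq y$ by $\hat y_i:=\min\{y_i,U\}$ for $i\in I$ and $\hat y_i:=0$ otherwise. If some $\hat y_i$ equals $U$, then $\lambda^T\hat y>B\|\lambda\|_1$, so $\hat y\notin Y(\lambda)$. Apply Lemma~\ref{lem:signs} to the set $V$ of all vectors $\hat y-b$.

If $I$ contains all indices, let $\lambda'$ be the sum given by that lemma. Then $y\notin Y(\lambda)$ implies $\hat y\notin Y(\lambda)$, hence $\hat y\notin Y(\lambda')$ and $y\notin Y(\lambda')$.

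Otherwise write $\lambda=\lambda^0+\lambda^1$, where $\lambda^0$ collects the terms of the combination that vanish outside $I$. Then $\lambda^1\neq0$. Let
\[
\lambda^+:=\lambda^0+t\lambda^1,\qquad t:=\|\lambda\|_1/\|\lambda^1\|_1\geq1.
\]
We claim that $Y(\lambda^+)\subseteq Y(\lambda)$. It suffices to show that $(\lambda^1)^T(y-b)\geq0$ whenever $y\notin Y(\lambda)$. If $\hat y\notin Y(\lambda)$, the sign condition gives $(\lambda^1)^T(\hat y-b)\geq0$, and $y\geq\hat y$. If $\hat y\in Y(\lambda)$, then $y$ and $\hat y$ agree on $I$. So $(\lambda^0)^T(y-b)=(\lambda^0)^T(\hat y-b)\leq0$, which forces $(\lambda^1)^T(y-b)>0$. This proves the claim.

We have $\lambda^+\geq\lambda$ and $\|\lambda^+\|_1\leq2\|\lambda\|_1$. Every vector $\rho$ used in $\lambda^1$ has an entry at least $1$ outside $I$, and $\|\rho\|_1\leq m(mU)^m$. Hence some $j\notin I$ has $\lambda^+_j\geq\|\lambda^+\|_1/N^+$, where $N^+:=2m^2(mU)^m\geq2N$. We continue with $\lambda^+$, $I\cup\{j\}$ and $N^+$. There are $m$ such steps, and $\log N^+\leq m\log N+O(m\log(2mB))$ in each. The stated bound follows.
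\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By Lemmas~\ref{lem:sound}--\ref{lem:packno}, an instance of \textsc{Sparse Gap} is a yes-instance if and only if the resulting point $x^\star$ lies outside $\agg_k(Q)$. With Lemma~\ref{lem:gap}, this proves hardness.

Now let $Q$ be any packing relaxation. Apply Lemma~\ref{lem:scale} to each column of $\Lambda$, with $y=Ax$. It shows that $\agg_k(Q)$ is already the intersection of the sets $\conv(X^\Lambda)$ over integer matrices $\Lambda$ of exponential encoding length. Each such hull is described by inequalities of exponential length~\cite[Section~17.1]{Schrijver}. To certify that $x^\star\notin\agg_k(Q)$, guess $\Lambda$ and a violated inequality. Its validity is checked by solving an IP in $n$ variables, which takes time $n^{O(n)}$ times a polynomial in the length of the data~\cite{Kannan}. So non-membership is in NEXP.
\end{proof}

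\begin{corollary}\label{cor:packing}
Fix $k\geq2$. For every $\ell\geq 1$ there is a packing integer program of size polynomial in $\ell$ whose $k$-aggregation closure is full-dimensional and has a facet with the following property. Every integer inequality defining it has a coefficient of absolute value at least $2^{2^\ell-2}$.
\end{corollary}
\begin{proof}
Start from the yes-instance with $n=1$, $D_0=1$ and $D_1=2$. The resulting program admits the origin and all unit vectors, so $\agg_k(Q)$ is full-dimensional. Finitely many cuts describe it, so each facet is defined by a cut, and one of these is violated by $x^\star$. If that cut has integer coefficients $\pi$, then the vector $\mu^1$ of Lemma~\ref{lem:packno} has positive integer entries of size at most $4\|\pi\|_\infty$. By Lemma~\ref{lem:sound}, one of them exceeds $N_\ell$.
\end{proof}

The proof of Lemma~\ref{lem:packyes} used a second aggregation. With only one, multipliers of polynomial length suffice to separate any given point.

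\begin{theorem}\label{thm:one}
For a packing integer program, every rational point $x^\star\notin\agg_1(Q)$ lies outside $\conv(X^\lambda)$ for some $\lambda\in\Z^m_+$ of encoding length polynomial in that of $(A,b,x^\star)$. Consequently, membership in $\agg_1(Q)$ is in $\Pi_2^p$.
\end{theorem}
\begin{proof}
We may assume $x^\star\in Q$. Take $\lambda\in\R^m_+$ with $x^\star\notin\conv(X^\lambda)$. All hulls involved are closed downwards in $\R^n_+$, so it suffices to separate a point obtained from $x^\star$ by setting some coordinates to zero. After doing this and deleting the corresponding columns, we may assume that $x^\star>0$, and that setting any further coordinate to zero gives a point of $\conv(X^\lambda)$. Then $\lambda^TA>0$. Scale $\lambda$ so that the smallest entry of $\lambda^TA$, say the first, equals $1$.

Let $s(x):=\lambda^T(b-Ax)$, and write $x^\star-x^\star_1e_1$ as a convex combination $\sum_v\theta_vv$ of points of $X^\lambda$. The points $v+\lfloor s(v)\rfloor e_1$ also lie in $X^\lambda$, so $\sum_v\theta_v\lfloor s(v)\rfloor<x^\star_1$. It follows that $s(x^\star)=\sum_v\theta_vs(v)-x_1^\star<1$.

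Let $D$ be the least common denominator of $x^\star$, and let $R$ be the set of rows that are not tight at $x^\star$. From $s(x^\star)<1$ we get $\lambda_i<D$ for all $i\in R$. Put
\[
F:=\{x\in\Z^n_+:A_ix=b_i\text{ for all }i\notin R\},\qquad U:=D\|b\|_1.
\]
On $F$, only the multipliers in $R$ affect $s$. If $x\in F$ has $x_j>U$, then column $j$ vanishes outside $R$. Truncating all such coordinates at $U+1$ gives a point of $F$ with $s<0$. Apply Lemma~\ref{lem:signs} to $\lambda$ with its entries outside $R$ set to zero, and to the vectors $b-Ax$ with $x\in\{0,\ldots,U+1\}^n$. We obtain an integer vector $\lambda''$ of polynomial length, supported on $R$, with $F\cap X^{\lambda''}=F\cap X^\lambda$.

Let $K:=2\|b\|_1+1$. Set $g_i:=K^{m+1}+K^i$ for $i\notin R$ and $g_i:=0$ for $i\in R$, and define
\[
\lambda':=(b^T\lambda''+1)g+\lambda''.
\]
Every $x\in X^{\lambda'}$ satisfies $g^T(b-Ax)\geq0$, by integrality. If equality holds, then $|b_i-A_ix|<K$ for all $i\notin R$. Reducing modulo successive powers of $K$ then shows that $x\in F$, and so $x\in F\cap X^{\lambda''}\subseteq X^\lambda$. Since $g^T(b-Ax^\star)=0$ and $x^\star\notin\conv(X^\lambda)$, we conclude that $x^\star\notin\conv(X^{\lambda'})$.

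To certify non-membership, guess $\lambda'$ and a violated inequality of polynomial length. Its validity for $X^{\lambda'}$ is a coNP statement.
\end{proof}

\section{Covering Integer Programs}
\label{sect:covering}

In this section $Q=\{x\in\R^n_+:Ax\geq b\}$. Each $X^\Lambda$ is closed upwards in $\Z^n_+$ and has finitely many minimal points, so $\conv(X^\Lambda)$ is again a polyhedron. A marked bundle may now exceed its bound and still be cheapest. This lets a single aggregation do the work of two.

\begin{theorem}\label{thm:covering}
For every fixed $k\geq1$, membership in the $k$-aggregation closure of a covering integer program is coNEXP-complete.
\end{theorem}

We use the rows \eqref{eq:rows} with all inequalities reversed, and say that $u$ \emph{covers} slice $s$ if $\alpha(\xi)^Tu\geq\tau_s(\xi)$. We read \eqref{eq:knap} and \eqref{eq:item} in the contrapositive, so values become weights and sizes become coefficients of the cut. There is no item $j_0$. The set $H$ consists of the coordinates $0,\ldots,d$, the items and the knapsacks, with the following data.
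\begin{center}
\begin{tabular}{l|ccc}
$h$ & coordinate $\iota$ & $j\in J$ & $w\in W$\\ \hline
$\psi_h(\nu)$ & $\nu_\iota$ & $a_j(\tilde\nu)-\nu_0$ & $c_w(\tilde\nu)+\nu_0$\\
$r_h(\mu)$ & $0$ & $p_j(\mu)$ & $r_w(\mu)$
\end{tabular}
\end{center}

We first describe the program for $k=1$. The ordinary variables are the items and tokens $h^-,h^+$ for $h\in H$. The parameter vector is $\xi=(\mu,\nu,\omega)\in\R^d_+\times\R^{d+1}_+\times\R^H_+$. Put $\bar\nu:=\nu+K\|\mu\|_1\mathbf 1$, where $K$ is the largest coefficient of the $r_h$. The weights of $j$, $h^-$ and $h^+$ are $p_j(\mu)$, $\omega_h$ and $\omega_h+\psi_h(\bar\nu)$. Each $h\in H$ has two slices.
\begin{itemize}
\item The knapsack slice has bound $\omega_h+r_h(\mu)$. We mark $h^-$ if $h$ is a coordinate, $h^+$ if $h$ is a knapsack, and both $h^+$ and $h^-+h$ if $h$ is an item.
\item In the link slice we mark $h^++\sum_\iota\psi_{h\iota}\iota^-$ and $h^-+\sum_\iota\psi_{h\iota}\iota^+$. The bound is their common weight.
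\end{itemize}
Since $\psi_h(\bar\nu)\geq r_h(\mu)$, the token $h^+$ always covers its knapsack slice. All marked bundles therefore cover their slices.

For general $k$ we keep the same ordinary variables, and take $k$ parameter vectors $\xi^1,\ldots,\xi^k$ with sum $\xi$. The weights are $\alpha(\xi)$. Each slice $s$ is replaced by $k$ copies with the same marked bundles. The $i$-th copy has the bound
\[
\tau_s(\xi^i)-K'\|\xi-\xi^i\|_1,
\]
where $K'$ is the largest coefficient of the functions $\tau_s$. This bound is at most $\tau_s(\xi)$. Call an aggregation $i$-active if $\|\xi^i\|_1>\|\xi\|_1/2$. If it is not $i$-active, all $i$-th copies have nonpositive bounds, so every bundle covers them.

Let $P$ again be the set of marked points. With $0^-$ and $0^+$ denoting the tokens of coordinate $0$, put
\[
x^\star:=\frac1{|P|}\Big(\sum_{v\in P}v+\frac1{10}(0^--0^+)\Big).
\]
This point is nonnegative, since $0^++0^-$ is marked in the link slice of coordinate~$0$.

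\begin{lemma}\label{lem:coveryes}
If the knapsack system has a strong solution, then $x^\star\notin\agg_k(Q)$.
\end{lemma}
\begin{proof}
Let $(q^*,\mu^*)$ be a strong solution. Choose $\nu^*>0$ with $\tilde\nu^*=q^*$, and set $\pi(j):=\psi_j(\nu^*)>0$. If $\nu^*_0$ is small enough, then for all $h\in J\cup W$ and $x\in\Z^J_+$,
\begin{equation}\label{eq:cost}
p(\mu^*)x\geq r_h(\mu^*)\quad\Longrightarrow\quad\pi(x)\geq\psi_h(\nu^*).
\end{equation}
Indeed, it suffices to check the finitely many minimal $x$. Unless $x$ is the single item $h$, the conclusion holds strictly at $\nu^*_0=0$ by \eqref{eq:knap} or \eqref{eq:item}. Choose $\omega^*$ and the token prices as in Lemma~\ref{lem:packyes}, so that \eqref{eq:between} holds. The marked bundles of a slice $s$ have a common price $\rho_s$.

For large $M$, let $\xi^*$ be given by $\mu=\mu^*$, $\bar\nu=M\nu^*$ and $\omega=M\omega^*$. In the $i$-th aggregation take $\xi^i=\xi^*$, and $\xi^{i'}=0$ for $i'\neq i$. Suppose that a bundle $u$, with item part $x$ and token part $z$, covers the $i$-th copy of $s$ in this aggregation. Then
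\[
M\pi(z)+p(\mu^*)x\geq Mt+r,
\]
where $(t,r)=(\omega^*_h,r_h(\mu^*))$ for the knapsack slice of $h$, and $(t,r)=(\rho_s,0)$ for a link slice.

We claim that $\pi(u)\geq\rho_s$, and may assume $\pi(z)<\rho_s$. If $\pi(z)<t$, then $t-\pi(z)$ is at least a positive constant independent of $M$. For large $M$ this forces $\pi(x)\geq\rho_s$. If $t\leq\pi(z)<\rho_s$, then $s$ is the knapsack slice of some $h\in J\cup W$, and $\pi(z)=\omega^*_h$ by \eqref{eq:between}. The claim then follows from \eqref{eq:cost}.

Let $\Pi:=2\max_s\rho_s$, and consider the inequality
\[
\pi(u)+\sum_s(\Pi-\rho_s)\sigma_s\geq\Pi,
\]
where $s$ runs over all copies of all slices. By the claim, it holds at the points of $X^\Lambda$ with $\sum_s\sigma_s=1$. It holds trivially if $\sum_s\sigma_s\geq2$. It also holds at the points with $\sigma=0$, provided that the row $\sum_s\sigma_s\geq1$ gets a large enough multiplier, because all prices are positive. The inequality is tight on $P$ and $\pi(0^-)<\pi(0^+)$, so $x^\star$ violates it.
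\end{proof}

\begin{lemma}\label{lem:coverno}
If $x^\star$ violates a $k$-aggregation cut $\pi^Tx\geq\pi_0$, then the knapsack system has a $1$-solution $(q,\mu)$. Each entry of $q$ is positive, and is a signed sum of four coefficients of $\pi$.
\end{lemma}
\begin{proof}
Let the cut be valid for $X^\Lambda$, so that $\pi\geq0$. Put $\delta_h:=\pi(h^+)-\pi(h^-)$, let $\theta\in\R^{d+1}$ list these numbers for the coordinates, and let $\varepsilon:=\theta_0/10$. The slacks at the points of $P$ are nonnegative and sum to less than $\varepsilon$. So $\varepsilon>0$, and $\pi(u')\geq\pi(u)-\varepsilon$ whenever $u$ is marked in a slice that $u'$ covers in all $k$ aggregations. For $h\in H$, $j\in J$ and coordinates $\iota$, this gives
\[
|\delta_h-\psi_h(\theta)|\leq\varepsilon,\qquad|\pi(j)-\delta_j|\leq\varepsilon,\qquad\theta_\iota\geq-\varepsilon.
\]
Hence $q:=\tilde\theta$ is positive, and $\pi(j)\leq a_j(q)$ for all $j\in J$.

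If no aggregation were $i$-active, the empty bundle would cover the $i$-th copy of the link slice of coordinate $0$. This would give $10\varepsilon\leq\pi(0^++0^-)\leq\varepsilon$, which is false. So each index has an active aggregation, and consequently exactly one aggregation is $1$-active. Let $\xi=(\mu,\nu,\omega)$ be the sum of its parameter vectors.

If $p(\mu)x\geq r_w(\mu)$, then $w^-+x$ covers the first copy of the knapsack slice of $w$ in all aggregations. Therefore
\[
a(q)x\geq\pi(x)\geq\delta_w-\varepsilon\geq c_w(q)+\theta_0-2\varepsilon>c_w(q).
\]
This is the contrapositive of \eqref{eq:knap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Hardness follows from Lemmas~\ref{lem:gap}--\ref{lem:complete}, \ref{lem:coveryes} and~\ref{lem:coverno}.

For the upper bound, consider any covering program. Points with a negative coordinate lie outside the closure, so let $x^\star\geq0$ be a rational point outside some $\conv(X^\Lambda)$. A separating vector can be taken nonnegative, and a small perturbation makes it positive. So there is $c>0$ with $c^Tx>c^Tx^\star$ for all $x\in X^\Lambda$.

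This time we rescale the cut. Let $D$ be the least common denominator of $x^\star$. Apply Lemma~\ref{lem:scale} to $c$, with $Dx^\star$ in place of $b$ and $y=Dx$. We obtain a positive integer vector $c'$ of exponential length such that
\[
C:=\{x\in\Z^n_+:c'^Tx\leq c'^Tx^\star\}
\]
is disjoint from $X^\Lambda$. The points of $C$ have exponential length. Now apply Lemma~\ref{lem:signs} to each column of $\Lambda$, with $V=\{Ax-b:x\in C\}$. This gives an integer matrix $\Lambda'\geq0$ of exponential length with $C\cap X^{\Lambda'}=\emptyset$. The pair $(c',\Lambda')$ certifies that $x^\star\notin\agg_k(Q)$, and it can be checked in exponential time by~\cite{Kannan}.
\end{proof}

\begin{corollary}\label{cor:covering}
The statement of Corollary~\ref{cor:packing} holds for covering integer programs, for every fixed $k\geq1$.
\end{corollary}
\begin{proof}
Use the same instance of \textsc{Sparse Gap}. The closure is nonempty and closed upwards, hence full-dimensional. It is described by finitely many $k$-aggregation cuts~\cite{PPP,Zhu}, so $x^\star$ violates a cut that defines a facet. If its coefficients $\pi$ are integers, then the vector $q$ of Lemma~\ref{lem:coverno} has positive integer entries of size at most $4\|\pi\|_\infty$. By Lemma~\ref{lem:sound}, one of them exceeds $N_\ell$.
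\end{proof}

\end{document}
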